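# Round-Robin Observers with Time-Varying Gains: Exact Conditions for Arbitrarily Small $H_\infty$ Consensus Levels at Any Non-Resonant Polling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $H_\infty$ consensus estimation problem of Ugrinovskii and Fridman, in which continuous-time observers on a directed graph poll one neighbour at a time over noise-free links. We keep their messages and polling rule, but let the gains vary with time. Suppose the measurement noise is nonsingular, the link matrices are nonzero, and the schedule is known and non-resonant, however slow. Then one rank test is necessary and sufficient for a finite consensus level, and two rank tests are necessary and sufficient for every level $\gamma>0$. In the second statement, a node that polls nobody runs one auxiliary observer; no other node needs extra states. As $\gamma\to0$, the estimation error gain stays bounded and the coupling gains are $O(1/\gamma)$. Among constant sampling periods, only a discrete set is resonant.

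**Keywords:** Distributed estimation, robust observers, consensus, Round-Robin protocol, sampled-data systems, periodic gains, signalling.

## 1. Introduction

When several sensors act on their own estimates of one process, the estimates need to agree as well as to be accurate. The $H_\infty$ consensus level of [2] quantifies agreement by the $L_2$ gain from the disturbances to the differences between neighbouring estimates.

Agreement is harder to maintain when communication is infrequent. Ugrinovskii and Fridman [1] considered observers that measure continuously but poll their neighbours in turn. Their main theorem gives linear matrix inequalities (LMIs) that are sufficient for a prescribed level with constant gains. In their example, the certified level deteriorates rapidly as the sampling period grows. This leaves open which levels the protocol itself permits.

Convergence of distributed observers is better understood than their agreement. Detectability of consensus-based observer networks was characterized in [3], and necessary and sufficient existence conditions for distributed observers appear in [4, 5]. Under sampled communication, [6] proves convergence below a bound on the sampling period, and [7] proves input-to-state stability for any period when all neighbours are read at once. A recent discrete-time design [8] uses sufficient matrix inequalities. None of these works determines the attainable consensus level. Arbitrarily small disagreement gains are known in the related almost synchronization problem, with continuous communication [9].

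This paper determines when sampling places no limit on the level. We retain the observer equation, messages and polling rule of [1] and allow time-varying gains. We assume nonsingular measurement noise, nonzero link matrices and a non-resonant schedule.

Our first contribution is a lower bound on the level. It holds for every schedule, even if the gains are replaced by dynamic compensators. Our second contribution is a construction that attains every positive level whenever stabilization is possible and this bound vanishes. If some node has no neighbours to poll, that node runs an auxiliary observer.

The main result, Theorem 3, combines the two into necessary and sufficient conditions that do not involve the schedule. For instance, suppose the graph has a spanning tree and the plant is detectable through each link matrix. Then any given level is attainable exactly when the root nodes jointly detect the plant. Time variation matters here: Section 4 exhibits a network that attains every level although no constant gains stabilize it.

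In the construction, a node first writes its innovation into its estimate with a very small amplitude. The network spreads this perturbation, and all nodes then amplify it simultaneously into the same correction. Encoding data in small perturbations goes back to team theory [10, 11]. Relaying information through time-varying gains is classical in decentralized control [12, 13]. Related devices are generalized hold functions [14] and memoryless time-varying output feedback [15]. What is new is an exact, simultaneous correction using only the summed Round-Robin signal, and the solvability conditions that follow.

Section 2 states the problem and Section 3 presents the results. Examples and conclusions follow in Sections 4 and 5. The longer proofs are in the Appendix.

**Notation.** A prime denotes transposition, $\|\cdot\|$ the Euclidean or induced norm, and $\|\cdot\|_2$ the $L_2$ norm. The pseudoinverse of $D$ is $D^\dagger$. A vector $z\in\mathbf R^{nN}$ has blocks $z_1,\dots,z_N\in\mathbf R^n$, and $\mathbf 1\otimes a$ has all blocks equal to $a$. We write $\bar A=I_N\otimes A$.

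## 2. The problem formulation

### 2.1. Graph theory

The network is a weakly connected directed graph without self-loops on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Node $i$ receives data from the set $\mathcal V_i$ of its $p_i$ neighbours, and $\bar p=\max_ip_i$. A node with $p_i=0$ is a *leader*.

A *component* is a strongly connected component. It is a *source* if no edge enters it. For a component $S$, let $R(S)$ be the set of nodes reachable from $S$, including $S$. The spaces of vectors in $\mathbf R^{nN}$ whose blocks vanish outside $\{i\}$ and outside $S$ are denoted $X_i$ and $X_S$.

### 2.2. Distributed estimation with $H_\infty$ consensus

The plant and the measurements are
$$\dot x=Ax+B_2w,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+D_{2i}w+\bar D_{2i}v_i .$$
As in [1], put $\xi_i=[w'\ v_i']'$, $\xi=[\xi_1'\ \dots\ \xi_N']'$ and $D_i=[D_{2i}\ \bar D_{2i}]$.

The sampling instants $0=t_0<t_1<\dots$ are known in advance, and
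$$0<\Delta_{\min}\le t_{k+1}-t_k\le\Delta_{\max}<\infty .$$
At each $t_k$, every node other than a leader polls one neighbour, in cyclic order. Let $\theta_{ij}(k)\in\{t_{k-p_i+1},\dots,t_k\}$ be the latest instant up to $t_k$ at which $i$ polled $j$. On $[t_k,t_{k+1})$, the observers are
$$\dot{\hat x}_i=A\hat x_i+u_i,\qquad u_i=L_i(t)r_i+K_i(t)s_i, \tag{1}$$
$$r_i=y_i-C_i\hat x_i,\qquad s_i=\sum_{j\in\mathcal V_i}H_i(\hat x_j-\hat x_i)(\theta_{ij}(k)).$$
The link matrices $H_i$ are given. The estimates and stored samples start at zero.

We call the network *basic* if it has the form (1) with bounded, piecewise continuous gains. Constant gains give the network of [1]. We call it *compensated* if $u_i$ is instead the output of a causal linear system with inputs $r_i,s_i$ and zero initial state.

The errors $e_i=x-\hat x_i$ satisfy
$$\dot e_i=Ae_i+B_2w-u_i,\quad r_i=C_ie_i+D_i\xi_i,\quad s_i=\sum_{j\in\mathcal V_i}H_i(e_i-e_j)(\theta_{ij}(k)). \tag{2}$$
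The disagreement cost is
$$J=\frac1N\sum_{i=1}^N\sum_{j\in\mathcal V_i}\|\hat x_i-\hat x_j\|_2^2 .$$

**Definition 1** (after [1]). A network *attains the level* $\gamma>0$ if:

(i) for $\xi=0$, the errors, stored samples and any compensator states decay exponentially from all initial values;

(ii) for some $P>0$, $J\le\gamma^2\big(x_0'Px_0+\frac1N\|\xi\|_2^2\big)$ for all $x_0$ and all $\xi\in L_2[0,\infty)$.

A *schedule* consists of the sequence of gaps $t_{k+1}-t_k$ and the initial position in each polling cycle. Let $\Sigma$ be the closure, under termwise convergence, of the set of time shifts of the given schedule. This set is compact and shift invariant. For a periodic schedule it is finite. We use the following assumptions.

**(A1)** Each $\bar D_{2i}$ has full row rank.

**(A2)** $H_i\ne0$ whenever $p_i\ge1$.

**(A3)** The schedule is *non-resonant*: for every schedule in $\Sigma$ and every $j\in\mathcal V_i$, a function $g'e^{At}x$ that takes the same value at all instants when $i$ polls $j$ is constant.

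Assumption (A1) is used only for necessity, and (A2), (A3) only for sufficiency. The last is a version of the classical non-pathological sampling condition.

**Lemma 1.** *Assumption (A3) holds in each of the following cases.*

*(a) $t_k=k\Delta$, and $p_i\Delta(\lambda-\lambda')$ is not a nonzero integer multiple of $2\pi\mathrm i$ for any node $i$ and any $\lambda,\lambda'\in\operatorname{spec}(A)\cup\{0\}$.*

*(b) $\tau\omega<\pi$, where $\tau=\sup_k(t_{k+\bar p}-t_k)$ and $\omega=\max\{|\operatorname{Im}\lambda|:\lambda\in\operatorname{spec}(A)\}$.*

*In particular, every schedule is non-resonant if $A$ has real spectrum.*

## 3. The main results

We first identify the motions that the interconnections cannot see. Let $\mathcal O_i$ be the space of row vectors spanned by the rows of the linear maps
$$z\mapsto\sum_{j\in\mathcal V_i}H_i(z_i-z_j),\qquad z\mapsto H_iA^m(z_i-z_j),\quad j\in\mathcal V_i,\ m\ge1 .$$
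For a component $S$, put
$$\mathcal O_S=\sum_{i\in S}\mathcal O_i,\qquad Z_S=\{z\in X_S: hz=0\text{ for all }h\in\mathcal O_S\}.$$
The space $Z_S$ is $\bar A$-invariant. A *hidden mode* of $S$ is a complex eigenvector $\zeta$ of $\bar A|_{Z_S}$ whose eigenvalue has $\operatorname{Re}\lambda\ge0$. Explicitly, $\zeta\neq0$ vanishes outside $S$, and for all $i\in S$, $j\in\mathcal V_i$,
$$A\zeta_i=\lambda\zeta_i,\qquad \lambda H_i(\zeta_i-\zeta_j)=0,\qquad\sum_{l\in\mathcal V_i}H_i(\zeta_i-\zeta_l)=0. \tag{3}$$

Our two conditions are the following.

**(C1)** Every hidden mode $\zeta$ of every component has $C_i\zeta_i\ne0$ for some $i$.

**(C2)** If a component $S$ has a hidden mode $\zeta$, then $R(S)=\mathcal V$ and $\zeta_i$ is the same for all $i\in S$.

Since (3) is linear in $\zeta$, both conditions are rank tests at the eigenvalues of $A$. Condition (C1) is a Round-Robin counterpart of the network detectability of [3].

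**Theorem 1.** *Assume (A1), and suppose that a basic or compensated network attains the level $\gamma$. Then (C1) holds. Moreover, for every hidden mode $\zeta$ of a component $S$ and all $i,j\in S\cup(\mathcal V\setminus R(S))$,*
$$\gamma^2\ \ge\ \frac{\|\zeta_i-\zeta_j\|^2}{(N-1)\sum_{l\in S}\|\bar D_{2l}^\dagger C_l\zeta_l\|^2}. \tag{4}$$

We now turn to synthesis. Introduce the coordinates
$$z_i(t)=e^{-At}e_i(t)-\int_0^te^{-As}B_2w(s)\,ds .$$
Then (2) becomes
$$\dot z_i=-e^{-At}u_i,\qquad r_i=C_ie^{At}z_i+\eta_i,\qquad \eta_i=D_i\xi_i+C_i\int_0^te^{A(t-s)}B_2w(s)\,ds .$$
The disturbance $w$ is common to all nodes, so it cancels from $s_i$.

Call a sampling interval *idle* if all gains vanish on it. The vector $z$ is constant on idle intervals. After $\bar p$ of them, node $i$ therefore holds
$$s_i=E_{ik}z(t_k),\qquad E_{ik}z=\sum_{j\in\mathcal V_i}H_ie^{A\theta_{ij}(k)}(z_i-z_j),$$
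on $[t_k,t_{k+1})$. The rows of $E_{ik}$ belong to $\mathcal O_i$.

Let $b\in X_i$, and suppose that on this interval the only nonzero gain is
$$K_i(t)=-\frac{e^{At}b_ig'}{t_{k+1}-t_k}.$$
Then $z(t_{k+1})=(I+bh)z(t_k)$ with $h=g'E_{ik}$. We call this step, together with the $\bar p$ idle intervals before it, a *move* of node $i$. Moves are unaffected by disturbances and leave every vector $\mathbf 1\otimes a$ fixed at all times.

A matrix $M$ is *realizable* if for every $k_0$ there is $k_1$ with the following property. For every schedule in $\Sigma$, some sequence of moves and idle intervals in $[t_{k_0},t_{k_1})$ gives $z(t_{k_1})=Mz(t_{k_0})$, with gains bounded uniformly over $\Sigma$. Products of realizable matrices are realizable.

A single move involves only one node and one reading. The next lemma shows that sequences of moves can transfer any reading to any downstream node, exactly and without overwriting other data.

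**Lemma 2.** *Assume (A2) and (A3). Let $S$ be a component, $h\in\mathcal O_S$, and let $b$ vanish outside $R(S)$. Then $I+bh$ is realizable. If $b\in X_S$, moves of nodes in $S$ suffice.*

Measurements enter through the following lemma. Let $\mathcal M_j$ be the span of the rows of $C_jA^m$, $m\ge0$.

**Lemma 3.** *Fix $k$, $\psi\in\mathcal M_j$ and $b\in X_j$. There are $c,\varepsilon_0>0$ such that, for every schedule in $\Sigma$ and $0<\varepsilon\le\varepsilon_0$, a gain $L_j$ with $\|L_j\|\le c\varepsilon$, acting alone on $[t_k,t_{k+1})$, gives*
$$z(t)=z(t_k)+\varepsilon\mu(t)b,\qquad \mu(t_{k+1})=-\psi z_j(t_k)-\int_{t_k}^{t_{k+1}}\ell'\eta_j\,dt .$$
*Here $\|\ell\|\le c$ and $|\mu(t)|\le c\big(\|z_j(t_k)\|+\|\eta_j\|_{L_2[t_k,t_{k+1}]}\big)$.*

These two lemmas lead to the synthesis result.

**Theorem 2.** *Assume (A2), (A3) and (C1).*

*(a) Some basic network attains a finite level.*

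*(b) Suppose also that (C2) holds and there is no leader. Then there is a constant $c$ such that, for every small $\varepsilon>0$, some basic network satisfies (i), has $\|L_i\|\le c\varepsilon$ and $\|K_i\|\le c/\varepsilon$, and obeys*
$$J+\max_{i,j}\sup_{t\ge0}\|\hat x_i(t)-\hat x_j(t)\|^2\le c\,\varepsilon^2\big(\|x_0\|^2+\|\xi\|_2^2\big), \tag{5}$$
$$\sum_i\|e_i\|_2^2\le c\big(\|x_0\|^2+\|\xi\|_2^2\big). \tag{6}$$

*(c) If (C2) holds and there is a leader, the same conclusion holds when the leader runs one auxiliary observer of order $n$. The communication between nodes is unchanged.*

*For a periodic schedule the gains can be chosen periodic, with a period independent of $\varepsilon$.*

We can now state the main result.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) A finite level is attained by some basic or compensated network if and only if (C1) holds.*

*(b) Every level $\gamma>0$ is attained by some basic or compensated network if and only if (C1) and (C2) hold.*

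*Basic networks suffice, except for one auxiliary observer at a leader in (b). In (b), the matrix $P>0$ may be prescribed.*

*Proof.* Sufficiency follows from Theorem 2, with $\varepsilon$ proportional to $\gamma$ in (b). Theorem 1 shows that (C1) is necessary.

If (C2) fails, some hidden mode of a component $S$ is either nonconstant on $S$, or nonzero at a node of $S$ while $R(S)\ne\mathcal V$. In both cases (4) gives a positive lower bound on $\gamma$. $\square$

For a common class of networks, this settles the problem at each individual level.

**Corollary 1.** *Assume (A1)–(A3). Let the graph have a spanning tree, with source component $S_0$, and let $(A,H_i)$ be detectable whenever $p_i\ge1$. Then any given level $\gamma>0$ is attainable, as in Theorem 3, if and only if $A$ is detectable from the stacked matrices $C_i$, $i\in S_0$.*

*Proof.* Let $\zeta$ be a hidden mode of $S$. By (3) and detectability of $(A,H_i)$, we have $\sum_{j\in\mathcal V_i}(\zeta_i-\zeta_j)=0$ for $i\in S$. A block of maximal norm is thus equal to the blocks of all its neighbours. Hence $\zeta$ is constant on $S$ and no edge enters $S$, so $S=S_0$.

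Conversely, every eigenvector of $A$ with $\operatorname{Re}\lambda\ge0$ gives such a mode. Thus (C2) holds and (C1) is the Hautus test. Apply Theorem 3. $\square$

In the setting of Corollary 1, if the LMIs of [1] are feasible at one level, then every level is attainable under every non-resonant schedule.

**Remark 1.** Non-resonance cannot simply be dropped. Suppose a harmonic oscillator is sampled at its own period, and a node without a sensor polls a leader through a scalar link. Some oscillation of that node's error is then never seen, although (C1) and (C2) can hold.

**Remark 2.** The results have three limits.

1. When (C1) holds and (C2) fails, the optimal level is finite and positive, and (4) bounds it from below. We do not compute it. The LMIs of [1] remain a source of upper bounds in this case.
2. The design relies on the noise-free links and common clock assumed in [1]. Link noise, or an initial disagreement between observers, may be amplified increasingly as $\varepsilon\to0$.
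3. The gains are computed centrally. We make no attempt to optimize their period or the constant in (6).

## 4. Examples

**The mechanism on two nodes.** Let $\dot x=w$ and $y_1=x+v_1$, with no sensor at node 2. The nodes poll each other with period $\Delta$, and $H_1=H_2=1$. Take
$$L_1=\varepsilon,\qquad K_1=-\frac1{\varepsilon\Delta^2},\qquad K_2=\frac3{2\Delta}-K_1 .$$
For $\delta=(e_1-e_2)/\varepsilon$, equation (2) gives
$$\dot e_1=\frac{\delta(t_k)}{\Delta^2}+w-\varepsilon(e_1+v_1),\qquad \dot\delta=-e_1-v_1-\frac{3\,\delta(t_k)}{2\Delta}.$$
At $\varepsilon=0$, the transition matrix over one period is $\left[\begin{smallmatrix}1&1/\Delta\\-\Delta&-1\end{smallmatrix}\right]$, which is nilpotent. So the gain from the disturbances to $\delta$ stays bounded as $\varepsilon\to0$. The level is $O(\varepsilon)$ for every $\Delta$, here even with constant gains.

**Constant gains are not enough in general.** Let $A=a>0$ and $H_i=1$. Nodes 1 and 2 measure $x$ and poll each other. Node 3 has no sensor and polls both. With $e_1=e_2=0$ and a constant $K_3$,
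$$\dot e_3=ae_3-K_3\big(e_3(t_k)+e_3(t_{k-1})\big).$$
The sampled error has characteristic polynomial $s^2-(e^{a\Delta}-\beta)s+\beta$, where $\beta=K_3(e^{a\Delta}-1)/a$. Stability requires $\beta<1$ and $e^{a\Delta}<1+2\beta$.

Hence for $\Delta\ge(\ln3)/a$, no constant gains satisfy (i), and the theorem of [1] certifies no level. By Corollary 1, a basic network with periodic gains attains every level for every $\Delta$.

**The example of [1].** The plant there has characteristic polynomial $s^3+4.2s^2+8.07s+47.584$. Its roots are approximately $-4.66$ and $0.230\pm\mathrm i\omega$, with $\omega\approx3.187$. Node 3 is a leader that observes the plant, and $p_1=1$, $p_2=2$.

The LMIs of [1] give $\gamma^2\approx0.55$, $39.7$ and $897$ for $\Delta=0.1$, $0.2$ and $0.22$. Take any $H_1,H_2$ through which the plant is detectable. By Lemma 1 and Corollary 1, periodic gains and an auxiliary observer at node 3 attain every $\gamma>0$ whenever $\Delta$ is not an integer multiple of $\pi/(2\omega)\approx0.493$.

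## 5. Conclusions

Under (A1)–(A3), and with time-varying gains, two rank tests decide whether the optimal consensus level of a Round-Robin observer network is infinite, finite and positive, or zero. The zero case uses an auxiliary observer if the graph has a leader. The polling rate does not enter the tests. The exact level in the intermediate case, and the trade-off with link noise, are left open.

## 6. Appendix

### 6.1. Proof of Lemma 1

Suppose $f(t)=g'e^{At}x-\text{const}$ vanishes at the polling instants $\theta_0<\theta_1<\dots$ of an edge. It is a sum of polynomials times exponentials $e^{\lambda t}$, with $\lambda\in\operatorname{spec}(A)\cup\{0\}$. We show that $f=0$.

(a) The instants form a progression with step $p_i\Delta$, and the numbers $e^{\lambda p_i\Delta}$ are distinct. The sequences $l\mapsto l^de^{\lambda p_i\Delta l}$ are therefore linearly independent, so $f=0$.

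(b) Suppose $f\ne0$. For suitable $\alpha$ and $d$, we have $t^{-d}e^{-\alpha t}f(t)=f_0(t)+o(1)$ as $t\to\infty$. Here $f_0$ is a nonzero trigonometric sum with frequencies in $[-\omega,\omega]$.

Pass to a subsequence of $l$ along which the coefficients of $f_0(\cdot+\theta_l)$ and all differences $\theta_{l+m}-\theta_l$, $m\in\mathbf Z$, converge. The limit $f_1$ is a nonzero trigonometric sum with the same frequencies. It has a two-sided sequence of real zeros with gaps in $[\Delta_{\min},\tau]$, and $|f_1(s)|\le ce^{\omega|\operatorname{Im}s|}$ for complex $s$.

Jensen's formula on a disc of radius $R$, centred at a real point where $f_1\ne0$, gives
$$2R/\tau-O(\log R)\le 2\omega R/\pi+O(1).$$
This contradicts $\tau\omega<\pi$. $\square$

### 6.2. Proof of Theorem 1

No edge enters $U=S\cup(\mathcal V\setminus R(S))$, so the equations on $U$ form a closed subsystem. We may use complex signals, by adding inequality (ii) for their real and imaginary parts.

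Take $x_0=0$ and $w=0$. Let $v_l(t)=-\bar D_{2l}^\dagger C_l\zeta_le^{\lambda t}$ on $[0,T]$, and $v_l=0$ afterwards. Consider $\tilde e_l(t)=\zeta_le^{\lambda t}$ for $l\in U$, with the corresponding stored samples and zero compensator states.

By (A1), it gives $r_l=0$ on $[0,T]$. By (3), it gives $s_l=0$: each term vanishes if $\lambda\ne0$, and the terms are constant with zero sum if $\lambda=0$. Thus $\tilde e$ solves (2) on $U$ during $[0,T]$.

If $C_l\zeta_l=0$ for all $l$, then $\tilde e$ is an unperturbed solution for all time and does not decay. This contradicts (i), so (C1) holds.

On $U\times[0,T]$, the actual error differs from $\tilde e$ by an unperturbed solution. By (i), the $L_2$ norm of this difference is bounded independently of $T$.

Join $i$ and $j$ by an undirected path of at most $N-1$ edges. The Cauchy–Schwarz inequality gives $\|e_i-e_j\|_2^2\le(N-1)NJ$. With $I_T=\int_0^Te^{2\operatorname{Re}\lambda t}dt$, condition (ii) yields
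$$\|\zeta_i-\zeta_j\|\sqrt{I_T}-O(1)\le\gamma\Big((N-1)I_T\sum_{l\in S}\|\bar D_{2l}^\dagger C_l\zeta_l\|^2\Big)^{1/2}.$$
Since $I_T\to\infty$, (4) follows. $\square$

### 6.3. Proof of Lemma 2

*Step 1: a product formula.* Let $b$ be a vector and $\mathcal O$ a space of row vectors. Take a list $h_1,\dots,h_M$ in $\mathcal O$ consisting of $h_1$, two successive lists that each span $\mathcal O$, and $h_M$. Unless $\mathcal Ob=0$, require $h_1b\ne0$ and $h_Mb\ne0$.

We claim that each $h\in\mathcal O$ has a representation $h=\sum_ma_mh_m$ with
$$\kappa_m:=1+\sum_{l\ge m}a_lh_lb\ne0,\qquad m=2,\dots,M. \tag{7}$$
This is trivial if $\mathcal Ob=0$. Otherwise fix $m$. Either $h_M$ is a combination of $h_1,\dots,h_{m-1}$, or $h_1$ is a combination of $h_m,\dots,h_M$. Adding the resulting linear relation to a representation changes $\kappa_m$ by a nonzero amount. So each $\kappa_m$ is a nonconstant affine function on the affine space of representations, and a generic representation satisfies (7).

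Put $\kappa_{M+1}=1$ and $c_m=a_m/\kappa_{m+1}$. Downward induction on $m$ gives
$$(I+c_Mbh_M)\cdots(I+c_mbh_m)=I+b\sum_{l\ge m}a_lh_l. \tag{8}$$
For $m=1$, this factors $I+bh$.

*Step 2: one node.* Fix a schedule in $\Sigma$. For every $k_0\ge\bar p$, the rows of $E_{ik}$, $k\ge k_0$, span $\mathcal O_i$.

Indeed, suppose $E_{ik}z=0$ for all these $k$. Subtracting consecutive equations shows that $H_ie^{At}(z_i-z_j)$ takes the same value at all late polls of $j$. By (A3) and shift invariance of $\Sigma$, it is constant. Hence $H_iA^m(z_i-z_j)=0$ for $m\ge1$, and then $\sum_jH_i(z_i-z_j)=0$.

Let $b\in X_i$ and $h\in\mathcal O_i$. We can thus choose a list as in Step 1 from rows of the matrices $E_{ik}$, at arbitrarily late indices more than $\bar p$ apart. Formula (8) then expresses $I+bh$ as a sequence of moves.

For nearby schedules, the same rows still lie in $\mathcal O_i$, vary continuously, and span $\mathcal O_i$. The $a_m$ can therefore be chosen continuously, and (7) persists. A finite cover of $\Sigma$, with idle intervals added to equalize lengths, shows that $I+bh$ is realizable.

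*Step 3: two rules.* Call $(b,h)$ *available* if $I+cbh$ is realizable for every real $c$. By Step 2, all pairs in $X_i\times\mathcal O_i$ are available.

First, for fixed $b$, the available $h$ form a linear space. To see this, apply (8) to a list made of copies of two available rows. Transposing (8) gives the same statement for $b$ with $h$ fixed.

Second, if $G$ and $G^{-1}$ are realizable and $(b,h)$ is available, then so is $(Gb,hG^{-1})$. This applies to every invertible $G=I+c\tilde b\tilde h$ with $(\tilde b,\tilde h)$ available, because $G^{-1}$ has the same form.

*Step 4: crossing an edge.* Suppose $j\in\mathcal V_i$ and $(b,h)$ is available for all $b\in X_j$. We show that $(a,h)$ is available for all $a\in X_i$.

By (A2), some row $q\in\mathcal O_i$ of the map $z\mapsto\sum_{l\in\mathcal V_i}H_i(z_i-z_l)$ vanishes on neither $X_i$ nor $X_j$. Fix $b\in X_j$ with $qb=1$. The vectors $a\in X_i$ with $qa=1$ span $X_i$, so it suffices to treat one of them. The pair $(a,q)$ is available.

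If $ha=0$, conjugating $(b,h)$ by $I+aq$ gives $(a+b,h)$. Subtracting $b$ gives $(a,h)$.

Otherwise, scale $h$ so that $ha=1$. Put $\beta=hb$, $b_0=b-a$ and $h_0=h-q$. For $\alpha=1,2$, conjugating $(b,h)$ by $I+(\alpha-1)aq$ and rescaling shows that
$$(b_\alpha,h_\alpha)=(b_0+\alpha a,\ \alpha h_0+q)$$
is available. We have $h_\alpha a=1$, $qb_\alpha=\alpha$ and $h_\alpha b_\alpha=\alpha\beta$.

For small $\delta\ne0$, conjugate $(a,q)$ by $I+\frac{\delta}{1-\delta\alpha}b_\alpha h_\alpha$. Up to nonzero factors, the result is
$$\Big(a+\delta b_0,\ \ \big(1+\delta\alpha(\beta-2)\big)q-\delta\alpha^2h_0\Big).$$
The coefficients of $q$ and $h_0$ for $\alpha=1,2$ form a matrix with determinant $-\delta\big(3+2\delta(\beta-2)\big)\ne0$. By the first rule, $(a+\delta b_0,h)$ is available. Two different values of $\delta$ then give $(a,h)$.

*Step 5: conclusion.* Start with $h\in\mathcal O_j$, $j\in S$, and apply Step 4 along directed paths. This makes $(b,h)$ available for $b\in X_i$ and every $i\in R(S)$. Linearity in $b$ and in $h$ completes the proof. Paths between nodes of $S$ stay in $S$, which gives the last assertion. $\square$

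### 6.4. Proof of Lemma 3

The row space of $W=\int_0^{\Delta_{\min}}e^{A's}C_j'C_je^{As}ds$ is $\mathcal M_j$, and it contains $\psi e^{-At_k}$. Put
$$\ell(t)=C_je^{A(t-t_k)}W^\dagger(\psi e^{-At_k})'$$
on $[t_k,t_k+\Delta_{\min})$, and $\ell=0$ afterwards. Then $\int_{t_k}^{t_{k+1}}\ell'C_je^{At}dt=\psi$. Since $t_k\le k\Delta_{\max}$, the function $\ell$ is bounded uniformly over $\Sigma$.

Define
$$\rho(t)=1-\varepsilon\int_t^{t_{k+1}}\ell'C_je^{As}b_j\,ds,\qquad L_j(t)=\frac{\varepsilon\,e^{At}b_j\ell(t)'}{\rho(t)} .$$
For small $\varepsilon$ we have $\rho\ge1/2$. The vector $z$ moves only along $b$, so we may write $z(t)=z(t_k)+\varepsilon\mu(t)b$. Then $\rho\dot\mu=-\ell'r_j$, and hence
$$\frac{d}{dt}(\rho\mu)=-\ell'\big(C_je^{At}z_j(t_k)+\eta_j\big).$$
Integrating, with $\mu(t_k)=0$ and $\rho(t_{k+1})=1$, proves the lemma. $\square$

### 6.5. Proof of Theorem 2

If $A$ is Hurwitz, zero gains give stability and $J=0$. Assume that it is not.

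*Cycles.* We design gains on $[0,t_m)$ for every schedule in $\Sigma$, with a common $m$ and a common bound. We then repeat the design on successive cycles of $m$ intervals, using the shifted schedule and resetting the time origin. For a periodic schedule, taking $m$ to be a multiple of its period makes the gains periodic.

The gains $K_i$ will vanish on the first $\bar p$ intervals of a cycle. The unperturbed cycle map then depends only on $e(0)$, and it is block triangular with respect to the components.

The diagonal block of $S$ is found by starting from $e(0)\in X_S$ and retaining the blocks in $S$. In this calculation the nodes outside $R(S)$ stay at zero, and those in $R(S)\setminus S$ do not influence $S$. So the gains outside $S$ are irrelevant.

Suppose all diagonal blocks have norm at most $1/2$. The other blocks are uniformly bounded, so after rescaling the components, all cycle maps have norm at most $3/4$. This gives (i) and a finite gain from $(x_0,\xi)$ to $e$ in $L_2$, and hence a finite level.

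*Two projections.* Let $S$ be a component other than a leader. Choose $h_\alpha\in\mathcal O_S$ whose restrictions to $X_S$ form a basis of $\mathcal O_S|_{X_S}$, and choose dual vectors $b_\alpha\in X_S$. By Lemma 2,
$$\Pi_S=\prod_\alpha(I-b_\alpha h_\alpha)$$
is realizable by moves in $S$. It maps $X_S$ into $Z_S$.

Let $Q$ be the spectral projector of $A$ for $\operatorname{Re}\lambda\ge0$. It is a real polynomial in $A$. Split $Z_S=Z_S^+\oplus Z_S^-$ accordingly, with $\bar A$ Hurwitz on $Z_S^-$.

The functionals $z\mapsto\psi z_j$, with $j\in S$ and $\psi\in\mathcal M_jQ\subset\mathcal M_j$, vanish on $Z_S^-$. Their common kernel in $Z_S^+$ is $\bar A$-invariant. By (C1) it contains no eigenvector, so it is zero.

We can therefore choose such functionals $\psi_lz_{j_l}$, $l=1,\dots,d$, forming a basis of the dual of $Z_S^+$. Let $F_l\in Z_S^+$ be the dual vectors. Applied in succession, the corrections
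$$z\mapsto z-F_l\,\psi_lz_{j_l},\qquad l=1,\dots,d, \tag{9}$$
map $Z_S$ into $Z_S^-$.

For each $l$, use (A2) to fix $q\in\mathcal O_{j_l}$ and $b\in X_{j_l}$ with $qb=1$. Note that $q$ vanishes on $Z_S$ and on all vectors $\mathbf 1\otimes a$.

*Part (a).* A leader uses a constant $L_i$ with $A-L_iC_i$ Hurwitz, which exists by (C1).

Every other component first realizes $\Pi_S$. Then, for each $l$, it applies Lemma 3 with $\psi_l$, $b$ and an admissible $\varepsilon$, and realizes $I+(\varepsilon^{-1}F_l-b)q$. On $Z_S$, these two steps give
$$z\ \mapsto\ z+\varepsilon\mu b\ \mapsto\ z+\mu F_l,\qquad \mu=-\psi_lz_{j_l},$$
which is (9).

The component then idles until $t_m$. Its diagonal block is $e^{\bar At_m}$ times a fixed map into $Z_S^-$. Since $t_m\ge m\Delta_{\min}$, all diagonal blocks have norm at most $1/2$ for large $m$.

*Part (b): construction.* Every source component has a hidden mode. By (C2), there is therefore only one source $S_0$, it satisfies $R(S_0)=\mathcal V$, and $Z_S^+=0$ for $S\ne S_0$.

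The vectors of $Z_{S_0}^+$ that vanish at a fixed node of $S_0$ form an invariant subspace. By (C2) it has no eigenvector, so it is zero. Thus $Z_{S_0}^+$ consists exactly of the vectors in $X_{S_0}$ whose blocks on $S_0$ all equal one element of $\operatorname{Im}Q$. Denote the common block of $F_l$ by $f_l$. Then $\sum_lf_l\psi_l=Q$.

A cycle begins by realizing the matrices $\Pi_S$ one after another. For $l=1,\dots,d$, with the data of $S_0$, it then performs the following round.

1. Apply Lemma 3 with $\psi_l$, $b$ and $\varepsilon$.
2. Realize $I+(\varphi-b)q$.
3. Idle for $\bar p$ intervals. On the next interval $[t_k,t_{k+1})$, let every node use
$$K_i(t)=-\frac{e^{At}f_l\,(E_{ik}\varphi)'}{\varepsilon\,(t_{k+1}-t_k)\,\|E_{ik}\varphi\|^2}. \tag{10}$$
4. Realize $I-\varphi q$.

After the last round, the network idles until $t_m$. Steps 2 and 4 are possible by Lemma 2, because $R(S_0)=\mathcal V$.

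The vector $\varphi$ is chosen so that $q\varphi=1$ and $E_{ik}\varphi\ne0$ for all $i$ and all $k\ge\bar p$. For a given schedule it exists: each $E_{ik}$ is nonzero by (A2) and the absence of leaders, and countably many proper subspaces do not cover $\mathbf R^{nN}$.

Once $\varphi$ is fixed, Lemma 2 fixes the index $k$ in step 3 independently of the schedule. The norms $\|E_{ik}\varphi\|$ stay bounded below for nearby schedules. By compactness, finitely many $\varphi$ serve all of $\Sigma$, and idle intervals give the round a common length.

None of these choices depends on $\varepsilon$. We take $\varepsilon$ below the $d$ thresholds from Lemma 3, and the stated bounds on the gains follow.

*Part (b): effect of a round.* Suppose a round starts from $z=\mathbf 1\otimes a$, with disturbances present. Let $\mu$ be the terminal value in Lemma 3. After step 2 the state is $z+\varepsilon\mu\varphi$.

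In step 3, node $i$ therefore holds $s_i=\varepsilon\mu E_{ik}\varphi$. By (10), all nodes have the same velocity, $\dot z_i=\mu f_l/(t_{k+1}-t_k)$. The four steps thus give
$$z\ \mapsto\ z+\varepsilon\mu b\ \mapsto\ z+\varepsilon\mu\varphi\ \mapsto\ z+\varepsilon\mu\varphi+\mathbf 1\otimes\mu f_l\ \mapsto\ z+\mathbf 1\otimes\mu f_l. \tag{11}$$

*Part (b): stability.* The nodes of $S_0$ read zero from every vector in $Z_{S_0}$. So (11) also holds on the blocks in $S_0$ when the round starts from $z\in Z_{S_0}$. Each unperturbed round therefore implements (9), and the diagonal block of $S_0$ is as in part (a).

Now consider the diagonal block of $S\ne S_0$. After $\Pi_S$, the part of $z$ in $S$ lies in $Z_S=Z_S^-$. All signals subsequently used by nodes of $S$ are zero, so this part no longer changes.

Hence every diagonal block is $e^{\bar At_m}$ times a map into $Z_S^-$ that does not depend on $\varepsilon$. Fix $m$, independently of $\varepsilon$, so that these blocks and $e^{At_m}(I-Q)$ have norm at most $1/2$ for all schedules in $\Sigma$. Then (i) holds.

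*Part (b): performance.* Initially $e=\mathbf 1\otimes x_0$. The moves realizing $\Pi_S$ leave such a vector fixed, and each round restores exact agreement by (11). So all errors have a common value $a_\nu$ at the start of the $\nu$-th cycle.

Let $T_\nu\le m\Delta_{\max}$ be the duration of that cycle, and let $\xi^\nu$ be the restriction of $\xi$ to it. Below, $c$ denotes constants independent of $\varepsilon$ and $\nu$. By Lemma 3, (11) and $\sum_lf_l\psi_l=Q$,
$$a_{\nu+1}=e^{AT_\nu}(I-Q)a_\nu+d_\nu,\qquad\|d_\nu\|\le c\|\xi^\nu\|_2 .$$
Consequently,
$$\sum_\nu\|a_\nu\|^2\le c\big(\|x_0\|^2+\|\xi\|_2^2\big). \tag{12}$$

Within a cycle, step 1 creates a disagreement $\varepsilon\mu(t)b$. Steps 2 and 4 transform the disagreement by maps bounded independently of $\varepsilon$, and step 3 leaves the differences $z_i-z_j$ unchanged. Throughout the cycle, therefore,
$$\|e_i(t)\|\le c\big(\|a_\nu\|+\|\xi^\nu\|_2\big),\qquad\|e_i(t)-e_j(t)\|\le c\,\varepsilon\big(\|a_\nu\|+\|\xi^\nu\|_2\big).$$
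Squaring, integrating over each cycle and using (12) gives (5) and (6).

*Part (c).* By (C2), the leader $i_0$ is the only source. Add a node $N+1$ without a sensor, joined to $i_0$ in both directions, and set $H_{i_0}=H_{N+1}=I$. Both nodes run at the location of $i_0$, so no transmission is added.

The enlarged network has no leader and satisfies (A2). It satisfies (A3) because the new edges are polled at every $t_k$, and so at all polling instants of any original edge.

By (3), the hidden modes of its source component are those of $\{i_0\}$, repeated at node $N+1$. The other components keep their hidden modes. Hence (C1) and (C2) persist, and part (b) applies. The cost of the enlarged network contains every term of the original cost.

Finally, $\chi=\hat x_{N+1}-\hat x_{i_0}$ satisfies
$$\dot\chi=A\chi-K_{N+1}\chi(t_k)-u_{i_0},\qquad u_{i_0}=L_{i_0}r_{i_0}+K_{i_0}\chi(t_k).$$
So the result is a compensated network in the sense of Section 2. $\square$

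## References

[1] V. Ugrinovskii, E. Fridman, A Round-Robin type protocol for distributed estimation with $H_\infty$ consensus, *Systems & Control Letters* 69 (2014) 103–110.

[2] V. Ugrinovskii, Distributed robust filtering with $H_\infty$ consensus of estimates, *Automatica* 47 (2011) 1–13.

[3] V. Ugrinovskii, Conditions for detectability in distributed consensus-based observer networks, *IEEE Trans. Automat. Control* 58 (2013); arXiv:1303.6397.

[4] S. Park, N. C. Martins, Design of distributed LTI observers for state omniscience, *IEEE Trans. Automat. Control* 62 (2017) 561–576.

[5] A. Mitra, S. Sundaram, Distributed observers for LTI systems, *IEEE Trans. Automat. Control* 63 (2018) 3689–3704.

[6] S. Wang, Y.-J. Pan, M. Guay, Distributed state estimation for linear time-invariant systems with aperiodic sampled measurement, *IEEE Trans. Control Netw. Syst.* (2024); arXiv:2211.05223.

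[7] R. Bertollo, P. Millán, L. Orihuela, A. Seuret, L. Zaccarian, Distributed hybrid observer with prescribed convergence rate for a linear plant using multi-hop decomposition, arXiv:2203.10817 (2022).

[8] R. Zhao, G. Yang, J. Fleming, B. Chen, Distributed state estimation for discrete-time LTI systems: the design trilemma and a novel framework, arXiv:2603.20144 (2026).

[9] A. A. Stoorvogel, A. Saberi, M. Zhang, Z. Liu, Solvability conditions and design for $H_\infty$ & $H_2$ almost state synchronization of homogeneous multi-agent systems, *European Journal of Control* 46 (2019).

[10] J.-M. Bismut, An example of interaction between information and control: the transparency of a game, *IEEE Trans. Automat. Control* 18 (1973) 518–522.

[11] N. R. Sandell, M. Athans, Solution of some nonclassical LQG stochastic decision problems, *IEEE Trans. Automat. Control* 19 (1974) 108–116.

[12] B. D. O. Anderson, J. B. Moore, Time-varying feedback laws for decentralized control, *IEEE Trans. Automat. Control* 26 (1981) 1133–1139.

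[13] P. P. Khargonekar, A. B. Özgüler, Decentralized control and periodic feedback, *IEEE Trans. Automat. Control* 39 (1994) 877–882.

[14] P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, *IEEE Trans. Automat. Control* 32 (1987) 772–783.

[15] Z. Artstein, G. Weiss, State nullification by memoryless output feedback, *Math. Control Signals Systems* 17 (2005) 38–56.
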